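# What Do GNNs Learn from Arbitrary Features? Walk Counts and Sharp Depth Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are widely used, but the content of their node representations is only partly understood. Nikolentzos, Chatzianastasis and Vazirgiannis proved that the representations of four standard models are Lipschitz in the number of (normalized) walks. Their result requires initial features that point in the same direction and layers without biases, and they left general features open. We remove both assumptions. We prove a two-sided bound with a remainder that vanishes in their setting and otherwise decays exponentially with depth, relative to the product of the layers' Lipschitz constants. We also determine the worst-case depth scale of this decay, up to absolute constants, in terms of the mixing time $\tau$ of the walks. On undirected graphs without attention, it is $\Theta(\tau)$. On directed graphs, it is $\Theta(\tau^{4/3})$ for fully-connected layers measured by their spectral norms, and $\Theta(\tau^2)$ for multi-layer perceptrons measured by their Lipschitz constants. The constants depend neither on the number of nodes nor on the width.

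## 1 Introduction

Message passing neural networks (MPNNs) alternate two operations. Each node forms a weighted sum of the vectors in its neighborhood, and then transforms that sum by a learned map. Without the second operation, $k$ layers would compute a sum over walks of length $k$. It is natural to ask how much of this description survives the nonlinear maps.

Nikolentzos, Chatzianastasis and Vazirgiannis [1] answered this question for identical initial features. Their Theorem 1 states that DGCNN and GAT then give all nodes the same vector, while GCN and bias-free GIN-0 satisfy
$$\|\mathbf h_v^{(k)}-\mathbf h_u^{(k)}\|\le L_1\cdots L_k\,|w_v^{(k)}-w_u^{(k)}|. \tag{1}$$
Here $w^{(k)}$ counts (normalized) walks and $L_l$ is the Lipschitz constant of layer $l$. Their Theorem 2 covers features that are positive multiples of one vector. The proofs use the fact that a bias-free ReLU network is additive on a ray. This fails once a second direction or a bias appears, and bounds for general features are posed in [1] as future work.

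In this paper, we extend (1) to arbitrary features and biases, for all four models. The distance between two representations equals a fixed multiple of the difference of their walk counts, up to an explicit remainder. The contributions of the features and the biases to this remainder are halved every $N$ layers.

Our main work is to find the best possible $N$. A linear model needs only as many layers as the walks need to mix. We show that nonlinear models on directed graphs can need polynomially more, and we prove matching upper and lower bounds with exponents $4/3$ and $2$.

## 2 Related Work

We study the models GCN [2], DGCNN [3], GAT [4] and GIN [5], as in [1]. For general features, Lipschitz bounds are known with respect to the Tree Mover's Distance [6], related recursive transport distances [7], and perturbations of the adjacency matrix [8]. These bounds compare entire computation trees or graphs. They can be positive for nodes with equal walk counts and constant features, so they do not contain (1).

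The decay of our remainder is a form of oversmoothing. Oono and Suzuki [9] and Cai and Wang [10] proved spectral contraction for GCN on undirected graphs. Ed-dib and Aboussalah [11] treat row-wise Lipschitz activations over a reversible walk by writing a variance in terms of pairwise distances. Our bound for undirected graphs refines these arguments. Magner et al. [12] used mixing times to study GCNs on samples from graphons.

For non-symmetric aggregation, Wu et al. [13] obtain exponential decay through a joint spectral radius, assuming that products of the entrywise absolute weight matrices stay bounded. The nonlinear results of Zhang et al. [14] require either a vanishing product of one-step operator norms or nonnegative weights. To our knowledge, neither width-free bounds in terms of the mixing time alone nor superlinear lower bounds were known for directed graphs.

Several of our tools come from elsewhere. The treatment of activations as firmly nonexpansive maps follows Combettes and Pesquet [15]. Subtracting the noise from a monotone system is familiar from Tanaka's work on reflected diffusions [16]. Our lower bounds use additive secret sharing, and they rotate vectors by many small projections, as in the quantum Zeno effect [17].

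## 3 Preliminaries

### 3.1 Notation

Let $G$ be a finite directed graph with in-neighborhoods $\mathcal N(v)$ and degrees $d(v)=|\mathcal N(v)|$. A collection of graphs is treated as its disjoint union. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A *contraction* is a linear map of norm at most $1$. For a random vector $Y$, let $\|Y\|_{L^2}^2=\mathbb E\|Y\|^2$ and $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. If $Y'$ is an independent copy of $Y$, then $2\operatorname{Var}Y=\mathbb E\|Y-Y'\|^2$. In particular, $1$-Lipschitz maps do not increase variance.

### 3.2 Message Passing Neural Networks

All four models have the form
$$\mathbf h_v^{(l)}=f_l\Big(\sum_u \mathbf S^{(l)}_{vu}\,\mathbf h_u^{(l-1)}\Big).$$

| Model | Nonzero entries $\mathbf S^{(l)}_{vu}$ | Range of $u$ | Update $f_l$ |
|---|---|---|---|
| GCN | $1/\sqrt{(1+d(v))(1+d(u))}$ | $\mathcal N(v)\cup\{v\}$ | one ReLU layer |
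| DGCNN | $1/(1+d(v))$ | $\mathcal N(v)\cup\{v\}$ | one layer |
| GAT | attention coefficients, with sum $1$ | $\mathcal N(v)\ne\emptyset$ | one layer |
| GIN-0 | $1$ | $\mathcal N(v)\cup\{v\}$ | ReLU multi-layer perceptron (MLP) |

Biases are allowed everywhere. The model has $k$ layers, $L_l>0$ is a Lipschitz constant of $f_l$, and $L_{>l}=L_{l+1}\cdots L_k$.

### 3.3 Walks and Their Mixing Time

Fix positive node weights $w^{(0)}$ and set $w^{(l)}=\mathbf S^{(l)}w^{(l-1)}$. For $w^{(0)}=\mathbf 1$, this is the number of walks (GIN-0) or the sum of normalized walks (GCN) in the graph with self-loops. For DGCNN and GAT we always take $w^{(0)}=\mathbf 1$, so that $w^{(l)}=\mathbf 1$.

A walk drawn in proportion to its weight has the transition matrices
$$\mathbf P^{(l)}_{vu}=\mathbf S^{(l)}_{vu}\,w_u^{(l-1)}/w_v^{(l)}.$$
The *mixing time* $\tau$ is the least $t\ge1$ such that, for every $l\ge t$, any two rows of $\mathbf P^{(l)}\cdots\mathbf P^{(l-t+1)}$ are within total variation distance $1/4$. If there is no such $t$, then $\tau=\infty$. For GAT we use the attention matrices produced on the given input, and only $l\le k$.

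For DGCNN, for GCN with $w^{(0)}_v=\sqrt{1+d(v)}$, and for GIN-0 on a regular graph with $w^{(0)}=\mathbf 1$, this is the mixing time of the simple random walk with self-loops.

## 4 Do MPNNs Count Walks When Features and Biases Are Arbitrary?

Two quantities measure the departure from the setting of [1]:
$$\delta=\max_{u,v}\Big\|\frac{\mathbf h_v^{(0)}}{w_v^{(0)}}-\frac{\mathbf h_u^{(0)}}{w_u^{(0)}}\Big\|,\qquad 
\beta_l=\frac{\sup_{\mathbf x}\|f_l(\mathbf x)-\bar f_l(\mathbf x)\|}{\min_v w_v^{(l)}}.$$
For GCN and GIN-0, $\bar f_l$ is $f_l$ with its biases deleted. The supremum is finite; for a two-layer MLP it is at most $\|\mathbf W_2\|\|\mathbf b_1\|+\|\mathbf b_2\|$. For DGCNN and GAT we set $\bar f_l=f_l$, so $\beta_l=0$. Finally, let $\kappa_l=\max_v\|\mathbf h_v^{(l)}\|/w_v^{(l)}$.

**Theorem 1.** *Consider any of the four models, with arbitrary features, weights and biases. For all nodes $u,v$,*
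$$\Big\|\frac{\mathbf h_v^{(k)}}{w_v^{(k)}}-\frac{\mathbf h_u^{(k)}}{w_u^{(k)}}\Big\|\le E_k:=L_{>0}\,\delta\,2^{-\lfloor k/N\rfloor}+2\sum_{l=1}^kL_{>l}\,\beta_l\,2^{-\lfloor (k-l)/N\rfloor}, \tag{2}$$
*and consequently*
$$\Big|\,\|\mathbf h_v^{(k)}-\mathbf h_u^{(k)}\|-\kappa_k\,|w_v^{(k)}-w_u^{(k)}|\,\Big|\le\max\{w_v^{(k)},w_u^{(k)}\}\,E_k. \tag{3}$$
*For GCN and GIN-0, $\kappa_k\le L_{>0}\kappa_0+\sum_lL_{>l}\beta_l$. One may always take $N=\infty$, meaning that the decay factors equal $1$. If $\tau<\infty$, one may take:*

1. *$N=80\tau^2$, with no further assumption.*
2. *$N=640\,\tau\lceil(q\tau)^{1/3}\rceil$, if each $f_l$ consists of $q$ fully-connected layers with nondecreasing $1$-Lipschitz activations, and $L_l$ is the product of their spectral norms.*
3. *$N=10\tau$, if $G$ is undirected and the model is GCN, DGCNN or GIN-0.*

The proof is in Appendix A. Theorem 1 contains both theorems of [1]. If all features equal $1$ and there are no biases, take $w^{(0)}=\mathbf 1$. Then $E_k=0$, so DGCNN and GAT are constant, and GCN and GIN-0 satisfy (1). If the features point in one direction, take $w_v^{(0)}=\|\mathbf h_v^{(0)}\|$, which again gives $E_k=0$ and $\kappa_0=1$. In both cases (3) is an identity, in agreement with the collinearity lemmas and the perfect correlations in [1].

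### 4.1 How Much Do the Biases Matter?

The experiments in [1] show that distances in GIN-0 remain strongly correlated with differences of walk counts when biases are present. Theorem 1 bounds the effect of the biases without assuming that they are small.

Suppose that all degrees are at least $d\ge1$, that $w^{(0)}=\mathbf 1$ and $L_l\ge1$, and that $\sup\|f_l-\bar f_l\|\le\beta$ for all $l$. Then $\beta_l\le\beta(d+1)^{-l}$. Since $N\ge10$, summing the geometric series gives
$$E_k\le 2^{1-k/N}\,L_{>0}\,(\delta+3\beta/d).$$
Thus, on the scale $L_{>0}$ used in (1), the effect of the biases is suppressed both by large degrees and by depth.

### 4.2 Can the Depth Scales Be Shortened?

The third scale is optimal on every connected regular undirected graph. If $\tau\ge2$, two rows of $\mathbf P^{\tau-1}$ differ by more than $1/4$ on some set of nodes. Use the indicator of that set as the feature, with updates $f_l=\operatorname{ReLU}$. Then (2) forces $N\ge\tau/2$.

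The next theorem shows that the two superlinear scales are optimal too. Its graphs are regular, so all nodes have the same walk counts and only the remainder can separate them.

**Theorem 2.** *Let $t\ge2^{12}$ and $k,q\ge1$ be integers, and let $w^{(0)}=\mathbf 1$. In each case below, there are a strongly connected directed graph with equal degrees and $\tau\le t$, features with $\delta>0$, and a bias-free ReLU model with $k$ layers such that*
$$\max_{u,v}\Big\|\frac{\mathbf h_v^{(k)}}{w_v^{(k)}}-\frac{\mathbf h_u^{(k)}}{w_u^{(k)}}\Big\|\ge\tfrac12\,L_{>0}\,\delta\,e^{-900k/T}. \tag{4}$$

1. *$T=t^2$. The model is GIN-0 with two-layer, $1$-Lipschitz MLPs, and $L_l=1$.*
2. *$T=t\min\{t,(qt)^{1/3}\}$. The model is GIN-0 with $q$-layer MLPs or, if $q=1$, any prescribed one of the four models. Here $L_l$ is the product of the spectral norms in $f_l$.*

The proof is in Appendix B. Compare (2) and (4) at $k=2N$. Any $N$ that is valid for all graphs with $\tau\le t$ must satisfy $N\ge T/2600$. The optimal worst-case scales are therefore as follows.

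| Setting | Optimal $N$ |
|---|---|
| Undirected graphs, no attention | $\Theta(\tau)$ |
| Directed graphs, one layer per update, spectral norms | $\Theta(\tau^{4/3})$ |
| Directed graphs, $q$ layers per update, spectral norms | $\Theta(\min\{q^{1/3}\tau^{4/3},\tau^2\})$ |
| Directed graphs, MLP updates, Lipschitz constants | $\Theta(\tau^2)$ |

## 5 Oversmoothing and the Role of Width

Oversmoothing is often explained by the mixing of random walks. Linear updates commute with aggregation, so for them (2) holds with $N=\tau$. Theorem 2 shows that this explanation is quantitatively incomplete for nonlinear models. A network whose updates never expand distances can keep two nodes apart for $\Omega(\tau)$ successive mixing times. Doing so requires a large width.

**Observation 1.** *If $\tau<\infty$ and all vectors $\mathbf h_v^{(l)}$, $0\le l\le k$, have dimension at most $p$, then Theorem 1 also holds with $N=3(p+1)\,\tau\lceil\log_4(2p+2)\rceil$.*

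The proof is in Appendix A.5.

## 6 Conclusion

We extended the walk bounds of [1] to arbitrary features and biases, and determined up to constants how many layers are needed for the walk counts to take over. The optimality concerns the worst-case scale $N$; we do not claim that the coefficients of the bias terms are optimal. As in [1], errors are measured against $L_{>0}$, which can be much larger than the actual slope $\kappa_k$. The graphs and widths in Theorem 2 are very large, and the least width at which the superlinear scales occur remains open.

## A Proof of Theorem 1

### A.1 Reduction to a Halving Lemma

Define
$$g_l(v)=\frac{\mathbf h_v^{(l)}}{L_1\cdots L_l\,w_v^{(l)}},\qquad \phi_l(\mathbf x)=\frac{\bar f_l(L_1\cdots L_{l-1}\mathbf x)}{L_1\cdots L_l}.$$
For GCN and GIN-0, the map $\bar f_l$ is positively homogeneous. It is also $L_l$-Lipschitz, because $\bar f_l(\mathbf x)=\lim_{s\to\infty}f_l(s\mathbf x)/s$. For the other two models, $w^{(l)}=\mathbf 1$. In every case, $\phi_l$ is therefore $1$-Lipschitz and
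$$g_l=\phi_l(\mathbf P^{(l)}g_{l-1})+e_l,\qquad \max_v\|e_l(v)\|\le\beta_l/(L_1\cdots L_l), \tag{5}$$
where $\phi_l$ acts node by node. Write $\operatorname{diam}g=\max_{u,v}\|g(u)-g(v)\|$.

**Lemma 1.** *In each of the three cases of Theorem 1, any $N$ consecutive steps of the recursion $g_l=\phi_l(\mathbf P^{(l)}g_{l-1})$, started from any function, reduce the diameter by at least half.*

We first derive the theorem from this lemma. An error-free step increases neither the diameter of a function nor the uniform distance between two functions. Over $N$ steps of (5), the diameter is therefore halved, up to an additive term $2\sum_l\max_v\|e_l(v)\|$. Over any number of steps, the same holds without the halving.

Cut the layers into groups of $N$, starting from layer $k$ and going down. The error of layer $l$ is followed by $\lfloor(k-l)/N\rfloor$ complete groups, and the input is followed by $\lfloor k/N\rfloor$. Multiplying by $L_{>0}$ gives (2).

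For (3), drop the superscripts and assume $w_v\ge w_u$. Then
$$\mathbf h_v-\mathbf h_u=(w_v-w_u)\frac{\mathbf h_v}{w_v}+w_u\Big(\frac{\mathbf h_v}{w_v}-\frac{\mathbf h_u}{w_u}\Big).$$
By (2), $\|\mathbf h_v\|/w_v$ is within $E_k$ of $\kappa_k$, and the last term has norm at most $w_uE_k$. This proves (3). For GCN and GIN-0 we have $\bar f_l(0)=0$, so (5) gives $\kappa_l\le L_l\kappa_{l-1}+\beta_l$, and the bound on $\kappa_k$ follows.

It remains to prove Lemma 1. After shifting indices and rescaling, we assume that the recursion starts from $g_0$ with $\operatorname{diam}g_0\le1$.

### A.2 General Lipschitz Updates

Fix a depth $n$ and two nodes $u,v$. Let $X_0$ be uniform on $\{u,v\}$, and draw $X_{j+1}$ from row $X_j$ of $\mathbf P^{(n-j)}$. Put
$$Y_j=g_{n-j}(X_j),\quad Z_j=\mathbb E[Y_{j+1}\mid X_j],\quad \xi_j=Y_{j+1}-Z_j,\quad V_j=\operatorname{Var}Y_j.$$
The $\xi_j$ are martingale differences, and $Y_j=\phi_{n-j}(Z_j)$. Hence
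$$V_{j+1}=\operatorname{Var}Z_j+\mathbb E\|\xi_j\|^2\ge V_j+\mathbb E\|\xi_j\|^2. \tag{6}$$
Moreover, $V_0=\frac14\|g_n(u)-g_n(v)\|^2$ and $V_n\le\frac12$.

Consider a window $[a,b]$ of length $b-a=\tau$, and set $\ell=V_b-V_a$. Given $X_b$, draw a conditionally independent copy $X_a',\dots,X_b'$ of this part of the walk. Primes will denote quantities of the copy. Let $D_j=Y_j-Y_j'$, so that $D_b=0$.

By the definition of $\tau$, the law of $(X_a,X_b)$ is within $1/4$ of the product of its marginals. Applying the backward transition kernel to the second coordinate shows the same for $(X_a,X_a')$. All squared distances lie in $[0,1]$, so
$$2V_0\le 2V_a\le\mathbb E\|D_a\|^2+\tfrac14. \tag{7}$$

Suppose that every window satisfies
$$\mathbb E\|D_a\|^2\le\Lambda\ell. \tag{8}$$
Take $n=\lceil4\Lambda\rceil\tau$. One of the $\lceil4\Lambda\rceil$ consecutive windows has $\ell\le1/(8\Lambda)$. For that window, (7) gives $2V_0\le3/8$, and so $(\operatorname{diam}g_n)^2\le3/4$. Since $(3/4)^5<1/4$, the diameter is halved after $5\lceil4\Lambda\rceil\tau$ steps.

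The Lipschitz property gives
$$\|D_j\|\le\|Z_j-Z_j'\|\le\|D_{j+1}\|+\|\xi_j\|+\|\xi_j'\|.$$
By (6) and Cauchy–Schwarz, $\|D_a\|_{L^2}\le2\sum_{j=a}^{b-1}\|\xi_j\|_{L^2}\le2\sqrt{\tau\ell}$. Thus (8) holds with $\Lambda=4\tau$, which proves case 1.

### A.3 Updates with Bounded Spectral Norms

If $q>\tau^2$, then case 2 follows from case 1. We assume $q\le\tau^2$ and prove (8) with $\Lambda=32(q\tau)^{1/3}$. Pad all layers with zeros to a common dimension.

**Lemma 2.** *For each $\phi=\phi_l$ there is an orthogonal matrix $\mathbf O$ such that, for all $\mathbf x,\mathbf y$,*
$$\|\phi(\mathbf x)-\phi(\mathbf y)\|^2+\frac1{2q}\big\|\mathbf O(\mathbf x-\mathbf y)-(\phi(\mathbf x)-\phi(\mathbf y))\big\|^2\le\|\mathbf x-\mathbf y\|^2.$$

*Proof.* After rescaling, $\phi$ is a composition of $2q$ maps. Each is an affine map whose linear part is a contraction, or a coordinatewise nondecreasing $1$-Lipschitz map. Let $\mathbf d_i$ be the difference of the two images after $i$ maps. There are orthogonal matrices $\mathbf O_i$, independent of $\mathbf x$ and $\mathbf y$, with
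$$\|\mathbf d_i\|^2+\|\mathbf O_i\mathbf d_{i-1}-\mathbf d_i\|^2\le\|\mathbf d_{i-1}\|^2.$$
For an activation, take $\mathbf O_i=\mathbf I$. For an affine map, use the polar decomposition $\mathbf W=\mathbf Q\mathbf O_i$ with $0\preceq\mathbf Q\preceq\mathbf I$. Both claims reduce to $s^2+(1-s)^2\le1$ for $s\in[0,1]$.

Set $\mathbf O=\mathbf O_{2q}\cdots\mathbf O_1$. The triangle inequality and Cauchy–Schwarz give $\|\mathbf O\mathbf d_0-\mathbf d_{2q}\|^2\le2q(\|\mathbf d_0\|^2-\|\mathbf d_{2q}\|^2)$. ∎

By changing orthonormal coordinates layer after layer, we may assume that every $\mathbf O$ is the identity. Let $\eta_j=Z_j-Y_j$. Lemma 2, applied to two independent copies of $Z_j$, improves (6) to
$$V_{j+1}-V_j\ge\mathbb E\|\xi_j\|^2+\tfrac1{2q}\operatorname{Var}\eta_j. \tag{9}$$
For the coupled walks of Section A.2, put $\theta_j=\eta_j-\eta_j'$ and $\zeta_j=\xi_j-\xi_j'$. Then
$$D_{j+1}=D_j+\theta_j+\zeta_j,\qquad\|D_j\|\le\|D_j+\theta_j\|.$$

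Consider a block $[c,d]\subseteq[a,b]$ of length at most $r$. Define $M_j=\sum_{i=j}^{d-1}\zeta_i$ and $R_j=D_j+M_j$. Since $R_{j+1}=R_j+\theta_j$,
$$\|R_{j+1}\|^2-\|R_j\|^2=\|D_j+\theta_j\|^2-\|D_j\|^2+2\langle\theta_j,M_j\rangle\ge-2\|\theta_j\|\|M_j\|.$$
Let $s_1^2=\sum_j\mathbb E\|\xi_j\|^2$ and $s_2^2=\sum_j\operatorname{Var}\eta_j$, with sums over $c\le j<d$. Let $\ell'=V_d-V_c$. We have three estimates:

- Each walk separately has orthogonal martingale differences, so $\|M_j\|_{L^2}\le2s_1$.
- The vectors $\eta_j$ and $\eta_j'$ have the same law, so $\sum_j\|\theta_j\|_{L^2}\le2\sqrt r\,s_2$.
- By (9), $s_1^2\le\ell'$ and $2s_1s_2\le\sqrt{2q}\,\ell'$.

Summing over the block gives $\mathbb E\|R_c\|^2\le\mathbb E\|D_d\|^2+4\sqrt{2qr}\,\ell'$. Therefore
$$\|D_c\|_{L^2}\le\big(\|D_d\|_{L^2}^2+4\sqrt{2qr}\,\ell'\big)^{1/2}+2\sqrt{\ell'}.$$

Split the window into $\lceil\tau/r\rceil$ blocks and iterate this inequality backward from $D_b=0$. We use $\sqrt{(\sqrt x+y)^2+z}\le\sqrt{x+z}+y$ for $x,y,z\ge0$, followed by Cauchy–Schwarz, to obtain
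$$\|D_a\|_{L^2}\le\big(4\sqrt{2qr}\,\ell\big)^{1/2}+2\big(\lceil\tau/r\rceil\,\ell\big)^{1/2}.$$
Choose $r=\lceil(\tau^2/q)^{1/3}\rceil$. Then both $\sqrt{2qr}$ and $\lceil\tau/r\rceil$ are at most $2(q\tau)^{1/3}$. This gives (8) with $\Lambda=32(q\tau)^{1/3}$ and proves case 2.

### A.4 Undirected Graphs

The matrices $\mathbf P^{(l)}$ of DGCNN are those of GCN with $w_v^{(0)}=\sqrt{1+d(v)}$. We may therefore assume that they come from a fixed symmetric matrix $\mathbf S$. This matrix has a positive diagonal, and it is irreducible because $\tau<\infty$. Let $\rho$ be its Perron eigenvalue and $\psi$ the positive unit eigenvector. Let $\lambda\rho$ be the largest modulus of the other eigenvalues.

For nonnegative vectors $x,y$, write $[x,y]$ for the probability vector proportional to $(x_zy_z)_z$. Row $v$ of $\mathbf P^{(i+\tau)}\cdots\mathbf P^{(i+1)}$ is $[\mathbf S^\tau\mathbf e_v,w^{(i)}]$. Taking mixtures of rows gives
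$$d_{\rm TV}\big([\mathbf S^\tau x,y],[\mathbf S^\tau x',y]\big)\le\tfrac14 \tag{10}$$
for all nonzero $x,x'\ge0$ and all $y=w^{(i)}$. Letting $i\to\infty$ gives (10) for $y=\psi$ as well. This has two consequences.

First, the stochastic matrix with rows $[\mathbf S^\tau\mathbf e_v,\psi]$ reduces the oscillation of every real function by a factor of at least $4$. It is similar to $(\mathbf S/\rho)^\tau$, so $\lambda^\tau\le1/4$.

Second, let $w=w^{(\tau)}$. Both $[w,w]$ and $[\psi,\psi]$ are within $1/4$ of $[w,\psi]$. Hence
$$\frac{\langle w,\psi\rangle}{\|w\|}=\sum_z\sqrt{[w,w]_z[\psi,\psi]_z}\ge\sum_z\min\{[w,w]_z,[\psi,\psi]_z\}\ge\tfrac12,$$
and so $\|w^{(4\tau)}\|\ge\rho^{3\tau}\|w^{(\tau)}\|/2$.

Now define
$$\Phi_l=\sum_{u,v}\big(w_u^{(l)}w_v^{(l)}\big)^2\|g_l(u)-g_l(v)\|^2.$$
Each coordinate $g$ of $g_l$ contributes $\|\mathbf M\|_F^2$, where $\mathbf M_{uv}=w^{(l)}_uw^{(l)}_v(g(u)-g(v))$. Aggregation sends $\mathbf M$ to $\mathbf{SMS}$. Being antisymmetric, $\mathbf M$ has zero diagonal in an orthonormal eigenbasis of $\mathbf S$, so $\|\mathbf{SMS}\|_F\le\lambda\rho^2\|\mathbf M\|_F$. The update does not increase $\Phi$. Consequently,
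$$\frac{\Phi_{4\tau}}{\|w^{(4\tau)}\|^4}\le16\lambda^{6\tau}\frac{\Phi_\tau}{\|w^{(\tau)}\|^4}\le\frac1{256}.$$
For two independent nodes drawn from $[w^{(4\tau)},w^{(4\tau)}]$, the expected distance between their values under $g_{4\tau}$ is thus at most $1/16$.

By repeated use of Jensen's inequality, $\|g_{5\tau}(u)-g_{5\tau}(v)\|$ is at most the same expected distance for the endpoints of independent $\tau$-step walks from $u$ and $v$. By (10), each endpoint law is within $1/4$ of $[w^{(4\tau)},w^{(4\tau)}]$. Hence $\operatorname{diam}g_{5\tau}\le\frac1{16}+\frac12=\frac9{16}$. Applying this twice proves case 3, and completes the proofs of Lemma 1 and Theorem 1. ∎

### A.5 Proof of Observation 1

Let $n=\tau\lceil\log_4(2p+2)\rceil$. The largest total variation distance between rows is submultiplicative over products of stochastic matrices. The endpoint laws $\mu_u,\mu_v$ of $n$-step walks are therefore within $1/(2p+2)$.

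Jung's theorem states that a subset of $\mathbb R^p$ of diameter at most $1$ lies in a ball of squared radius $p/(2p+2)$. This bounds the variance of $g_0$ under any law. Jensen's inequality now gives
$$\|g_n(u)-g_n(v)\|^2\le\mathbb E_{\mu_u\times\mu_v}\|g_0(x)-g_0(x')\|^2\le2\operatorname{Var}_{\mu_u}g_0+\frac1{2p+2}\le1-\frac1{2p+2}.$$
After $3(p+1)$ repetitions, the squared diameter is at most $e^{-3/2}<1/4$. Section A.1 then applies. ∎

## B Proof of Theorem 2

We build a Markov chain that quickly forgets a secret. We then give features on its states that lose very little norm under averaging, and whose shape can be restored by $1$-Lipschitz maps. Finally, we turn the chain into a graph.

Fix an integer $m\ge2$, and put
$$n=2m-1,\qquad\epsilon=\frac1{\sqrt2\,m},\qquad\lambda=(1+4\epsilon^2)^{-1/2}\ge e^{-1/m^2}.$$

### B.1 The Chain

The chain runs in stages of $n$ rounds. Each stage has a set of secrets, identified with a cyclic group $\mathbb Z_R$; in the first stage $R=2$. The set of *shares* is $\Sigma=\{1,2\}\times\mathbb Z_R$. A *sharing* is a pair $B=\{(1,i),(2,i')\}$, and its secret is $r(B)=i+i'$. The sharings of any fixed secret partition $\Sigma$.

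A state in round $j$ is a pair $(p,B)$, where $p\in\Sigma^{j-1}$ and $B$ is a sharing. A transition chooses $s\in B$ uniformly and appends it to $p$. It then proceeds as follows.

- If $j<n$, the new state is $(ps,B')$, where $B'$ is a uniform sharing of $r(B)$.
- If $j=n$, a new stage begins, whose set of secrets is $\Sigma^n$. The new state is $(\emptyset,B')$, where $B'$ is a uniform sharing of the secret $ps$.

Each transition is uniform on a set whose size depends only on the time. If the chain starts from a uniform state, its law has full support at every time.

The $n$ shares chosen in a newly opened stage are independent and uniform, whatever the secret. The state that opens the following stage depends only on those shares and on fresh randomness. A new stage opens within any $n$ transitions. Therefore, **the product of any $2n$ consecutive transition matrices has identical rows.**

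### B.2 The Features

For $1\le j\le n$, let $b_j=\epsilon\min\{j,2m-j\}$ and
$$(a_j,c_j)=\begin{cases}\big(0,\sqrt{1-2b_j^2}\big),&j\le m,\\ \big(\sqrt{1-2b_j^2},0\big),&j\ge m,\end{cases}\qquad A_j=\sqrt{a_j^2+b_j^2},\qquad C_j=\sqrt{c_j^2+b_j^2}.$$
For $j<n$, we claim that
$$\lambda^2\big(a_j^2+(b_j+\epsilon)^2\big)\le A_{j+1}^2,\qquad\lambda^2\big(c_j^2+(b_j-\epsilon)^2\big)\le C_{j+1}^2. \tag{11}$$
If $j<m$, the two sums in parentheses equal $A_{j+1}^2$ and $C_{j+1}^2+2\epsilon^2$, and $C_{j+1}^2\ge1/2$. If $j\ge m$, they equal $A_{j+1}^2+2\epsilon^2$ and $C_{j+1}^2$, and $A_{j+1}^2\ge1/2$. This proves (11). Since $\epsilon^2\le1/8$, we also have
$$\lambda^2(a_n^2+4\epsilon^2)=\lambda^2(1+2\epsilon^2)\le1-\epsilon^2=C_1^2. \tag{12}$$

Let $\mathbf e_*$, $\mathbf e_B$ and $\mathbf e_s$ be distinct standard basis vectors, and let $\mathbf e_p$ be the standard basis indexed by strings. For a state $(p,B)$ in round $j$ with $B=\{s,\bar s\}$, define
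$$\begin{aligned}
\mathbf z(p,B)&=\mathbf e_p\otimes\big(a_j\mathbf e_*+c_j\mathbf e_B+b_j\mathbf e_s+b_j\mathbf e_{\bar s}\big),\\
\mathbf y(p,B,s)&=\mathbf e_p\otimes\big(a_j\mathbf e_*+c_j\mathbf e_B+(b_j+\epsilon)\mathbf e_s+(b_j-\epsilon)\mathbf e_{\bar s}\big).
\end{aligned}$$
Both vectors are nonnegative, with $\|\mathbf z\|^2=1$ and $\|\mathbf y\|^2=1+2\epsilon^2$.

The vector $\mathbf y(p,B,s)$ is determined by the next state $x'$. If $j<n$, then $x'=(ps,B')$, and $B$ is the unique sharing of $r(B')$ that contains $s$. If $j=n$, then $c_n=0$ and $b_n=\epsilon$, so $\mathbf y$ depends only on $ps$, which is the new secret. We may thus write $\mathbf y(x')$. Averaging over $s\in B$ gives
$$\mathbb E[\mathbf y(x')\mid x]=\mathbf z(x). \tag{13}$$

### B.3 The Updates

A *fold* is a map $\mathbf x\mapsto\mathbf V|\mathbf U\mathbf x|$, where $\mathbf U$ and $\mathbf V$ are contractions and the absolute value acts on each coordinate. Folds are $1$-Lipschitz and positively homogeneous.

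**Lemma 3.** *Let $\mathbf M$ be a nonnegative matrix whose columns have norm at most $1$. There is a fold that equals $\mathbf M\mathbf x$ at every $\mathbf x\ge0$ whose nonzero coordinates index columns with pairwise disjoint supports.*

*Proof.* Let $\mathbf M$ have $d$ columns. For $\omega\in\{\pm1\}^d$, set
$$(\mathbf U\mathbf x)_{i,\omega}=2^{-d/2}\sum_j\mathbf M_{ij}\omega_jx_j,\qquad(\mathbf V\mathbf x')_i=2^{-d/2}\sum_\omega x'_{i,\omega}.$$
Then $\|\mathbf U\mathbf x\|^2=\sum_{i,j}\mathbf M_{ij}^2x_j^2\le\|\mathbf x\|^2$, and $\mathbf V$ has orthonormal rows. For $\mathbf x$ as in the statement, each sum over $j$ has at most one nonzero term. Hence $\mathbf V|\mathbf U\mathbf x|=\mathbf M\mathbf x$. ∎

**Lemma 4.** *At every time after the initial one, there are two folds whose composition sends $\mathbf z(x)$ to $\lambda\mathbf y(x)$ for all states $x$. The intermediate vectors are nonnegative.*

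*Proof.* The first fold acts separately on each block $\mathbf e_p\otimes(\cdot)$. Let $\mathbf U$ fix $\mathbf e_*$ and every $\mathbf e_B$, and send $\mathbf e_s$ to the function $\omega\mapsto\omega_s$ in $L^2(\{\pm1\}^\Sigma)$ with the uniform probability measure. This map is an isometry. We use normalized point masses as coordinates, so absolute values act pointwise. We have
$$|\omega_s+\omega_{\bar s}|=1+\omega_s\omega_{\bar s},$$
and the functions $1$ and $\omega_s\omega_{\bar s}$, over all sharings, are orthonormal.

In round $j$, let $\mathbf V$ have the row $(a_j\mathbf e_*+b_j1)/A_j$ for the coordinate $*$, and the row $(c_j\mathbf e_B+b_j\omega_s\omega_{\bar s})/C_j$ for each coordinate $B=\{s,\bar s\}$. These rows are orthonormal. The resulting fold sends
$$\mathbf z(p,B)\mapsto\mathbf e_p\otimes(A_j\mathbf e_*+C_j\mathbf e_B).$$

The second fold comes from Lemma 3. For a state $(ps,B')$ in round $j+1\ge2$, let $B=\{s,\bar s\}$ be the sharing of $r(B')$ that contains $s$. Define the columns of $\mathbf M$ by
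$$\begin{aligned}
\mathbf e_{ps}\otimes\mathbf e_*&\mapsto\frac{\lambda}{A_{j+1}}\,\mathbf e_p\otimes\big(a_j\mathbf e_*+(b_j+\epsilon)\mathbf e_s\big),\\
\mathbf e_{ps}\otimes\mathbf e_{B'}&\mapsto\frac{\lambda}{C_{j+1}}\,\mathbf e_p\otimes\big(c_j\mathbf e_B+(b_j-\epsilon)\mathbf e_{\bar s}\big).
\end{aligned}$$
They are nonnegative and, by (11), have norm at most $1$. The two columns used by any one state have disjoint supports.

In round $1$, write $r(B')=ps$. Send $\mathbf e_*$ to $0$, and send $\mathbf e_{B'}$ to $(\lambda/C_1)\,\mathbf e_p\otimes(a_n\mathbf e_*+2\epsilon\mathbf e_s)$. This column has norm at most $1$ by (12). In both cases the output is $\lambda\mathbf y(x)$. ∎

To control spectral norms, we break folds into smaller steps. A *clip* is a contraction followed by ReLU on a subset of the coordinates, possibly empty.

**Lemma 5.** *Let $\theta=\pi/(2m^2)$ and $\mu=(\cos\theta)^{m^2}$. Then $\mu\ge e^{-3/m^2}$, and $\mu$ times any fold is a composition of $2m^2+1$ clips.*

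*Proof.* The estimate follows from $\cos\theta\ge e^{-\theta^2}$ on $[0,\pi/4]$.

Place each coordinate $\xi$ of $\mathbf U\mathbf x$ in its own plane, as $(\xi,0)$. Repeat the following step $m^2$ times: rotate clockwise by $\theta$, then apply ReLU to the second coordinate. The result is $(\mu\xi,0)$ if $\xi\ge0$, and $(0,|\xi|)$ if $\xi<0$. Swap the two coordinates and perform $m^2$ further steps. In both cases we obtain $(\mu|\xi|,0)$.

The map $\mathbf U$, the embedding and the swap are absorbed into the rotations that follow them. One last clip applies $\mathbf V$. ∎

### B.4 The Network

Choose $m=\lfloor T/(8t)\rfloor$ and $J=\lfloor t/(4m)\rfloor$. Since $16\le T/t\le t$, we have
$$m\ge2,\qquad J\ge\max\{2,\,t/(8m)\},\qquad m^2J\ge T/128.$$
In case 2 we also have $qt\ge(8m)^3$, and so $qJ\ge64m^2$.

Let $K=\lceil k/J\rceil$. Take the first $K$ transitions of the chain and insert identity transitions among them. This gives state sets $\Omega_0,\dots,\Omega_k$ and matrices $\mathbf Q_i$ from $\Omega_{i-1}$ to $\Omega_i$. Layer $l$ will aggregate with $\mathbf Q_{k-l+1}$. We place the $K$ original transitions so that they are used by layers $1,J+1,\dots,(K-1)J+1$. Any $t$ consecutive matrices include at least $4m\ge2n$ original transitions, so their product has identical rows.

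The input is $\mathbf y$ on $\Omega_k$. By (13), an original transition turns a multiple of $\mathbf y$ into the same multiple of $\mathbf z$. There are $J$ updates before the next original transition, and we use them to turn $\mathbf z$ into $\gamma\mathbf y$.

*Case 1.* A fold with nonnegative output agrees with the two-layer MLP
$$\operatorname{ReLU}\big(\mathbf V\operatorname{ReLU}(\mathbf U\mathbf x)+\mathbf V\operatorname{ReLU}(-\mathbf U\mathbf x)\big)=\operatorname{ReLU}(\mathbf V|\mathbf U\mathbf x|),$$
which is $1$-Lipschitz everywhere. By Lemma 4, two updates suffice, with $\gamma=\lambda$. All other updates use identity matrices, and so fix the nonnegative data.

*Case 2.* For the moment, let each update consist of $q$ clips. By Lemmas 4 and 5, $4m^2+2\le qJ$ clips suffice, with $\gamma=\lambda\mu^2$. All other clips are identities.

In both cases $\gamma\ge e^{-7/m^2}$, and the output on $\Omega_0$ is $\gamma^{K-1}\mathbf z$. Distinct sharings have at most one common share, so distinct states of $\Omega_0$ satisfy $\|\mathbf z-\mathbf z'\|^2\ge2-2\epsilon^2\ge7/4$. The input is nonnegative, so $\delta^2\le2(1+2\epsilon^2)\le5/2$. Also $\delta>0$, since the output is not constant. As $K-1\le k/J$, the diameter of the output is at least
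$$\sqrt{0.7}\;\delta\,e^{-7k/(m^2J)}\ge0.8\,\delta\,e^{-900k/T}. \tag{14}$$

In case 2, it remains to replace the clips by bias-free ReLU layers. We store a vector $\mathbf x$ as $(\mathbf x+\mathbf o,H)$, where $H>0$ is a constant and the offset $\mathbf o$ is common to all states. The input has offset $0$.

Consider a clip with matrix $\mathbf W$. Choose the new offset $\mathbf o'$ to be zero on the clipped coordinates. On the other coordinates, choose it large enough to make the finitely many values nonnegative. The ReLU layer with matrix
$$\begin{pmatrix}\mathbf W&(\mathbf o'-\mathbf W\mathbf o)/H\\0&1\end{pmatrix}$$
then performs the clip on the stored vectors. Its norm is at most $1+\|\mathbf o'-\mathbf W\mathbf o\|/H$.

The offsets do not depend on $H$, so a large $H$ gives $L_{>0}\le1.1$. The offsets and the last coordinate are preserved by averaging and cancel in differences. Thus $\delta$ and (14) are unchanged.

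### B.5 The Graph

We first replace $\mathbf Q_1,\dots,\mathbf Q_k$ by a single matrix $\mathbf P$ on $\Omega=\Omega_0\times\dots\times\Omega_k$. From $x=(x_0,\dots,x_k)$, draw the coordinates of $x'$ independently: $x_0'$ is uniform, and $x_i'$ follows row $x_{i-1}$ of $\mathbf Q_i$. This matrix has three properties.

- Its rows are uniform distributions on sets of one common size.
- The rows of $\mathbf P^t$ are identical and positive. Indeed, the coordinates remain independent, and each has either been drawn afresh or passed through $t$ consecutive matrices $\mathbf Q_i$. Its law is therefore the full-support marginal of the chain with a uniform start.
- It sends a function $g$ of $x_i$ to the function $\mathbf Q_ig$ of $x_{i-1}$.

With the input placed on the coordinate $x_k$, aggregation by $\mathbf P$ thus reproduces the computation of Section B.4.

Finally, for an integer $D\ge3$, let $G$ have node set $\Omega\times\{1,\dots,D\}$ and neighborhoods
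$$\mathcal N(x,i)=\{(x',i'):\mathbf P_{xx'}>0,\ i'\ne i\}.$$
Give the node $(x,i)$ the feature of $x$. The graph has no loops and is strongly connected. All its nodes have the same degree $d\ge D-1$. Its walk matrix is
$$(1-\alpha)\,\mathbf P\otimes\mathbf K_D+\alpha\mathbf I,$$
where $\mathbf K_D$ is the simple random walk on the complete graph with $D$ nodes. Here $\alpha=1/(d+1)$ for GCN, DGCNN and GIN-0, and $\alpha=0$ for GAT with zero attention parameters.

As $D\to\infty$, the total variation distances between the rows of the $t$-th power of this matrix tend to $0$. Hence $\tau\le t$ for large $D$. By positive homogeneity, the vectors $\mathbf h_v^{(l)}/w_v^{(l)}$ follow the computation above with $\mathbf P$ replaced by $(1-\alpha)\mathbf P+\alpha\mathbf I$. By continuity, they converge to those of Section B.4. Since $L_{>0}\le1.1$, inequality (14) gives (4) for all sufficiently large $D$. ∎
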